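\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{How Much Can Tuning Improve the Extra-Point Scheme\\ for Strongly Monotone Variational Inequalities?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extra-point scheme of Huang and Zhang mixes the extra-gradient step, optimism, heavy-ball momentum and Nesterov's extrapolation through five tunable parameters. We determine how much faster such a mixture can be than its best ingredient. The parameters are constant and nonnegative, speed is measured by $T=1/(1-R)$ with $R$ the local linear convergence factor, and $\kappa$ is the condition number. In the worst case, mixing does not improve even the leading constant: every tuning has $T\ge\kappa-2$, and the extra-gradient method has $T\le\kappa+2\sqrt\kappa+2$. On differentiable problems that are unconstrained, or polyhedral with strict complementarity, the gain is at most quadratic: each tuning determines an explicit extra-gradient method with $T'\le48T^2$ on every such problem, and the exponent $2$ is sharp. A single curved constraint removes this limit. We construct affine problems on a cylinder in $\R^6$ where a mixture converges globally with factor $0.9$, independently of $\kappa$, while each ingredient has $T=\Omega(\kappa)$ however it is tuned.
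\end{abstract}

\section{Introduction}

Let $\Z\subseteq\R^n$ be a nonempty closed convex set and let $F:\Z\to\R^n$. The variational inequality (VI) problem asks for a point $z^*\in\Z$ with
\[
F(z^*)^\top(z-z^*)\ge0,\quad\forall z\in\Z .
\]
Every problem below is assumed to satisfy, for some $L\ge\mu>0$ and all $z,z'\in\Z$,
\begin{equation}\label{ass}
(F(z)-F(z'))^\top(z-z')\ge\mu\|z-z'\|^2,\qquad \|F(z)-F(z')\|\le L\|z-z'\|.
\end{equation}
The solution then exists and is unique \cite{FP}. We write $\kappa=L/\mu$, and $P_\Z$ for the projection onto $\Z$.

Huang and Zhang \cite{HZ} proposed the \emph{extra-point scheme}
\begin{equation}\label{scheme}
\left\{\begin{array}{ccl}
z^{k+0.5}&=&P_\Z\big(z^k+\beta(z^k-z^{k-1})-\eta F(z^k)\big),\\[2pt]
z^{k+1}&=&P_\Z\big(z^k-\alpha F(z^{k+0.5})+\gamma(z^k-z^{k-1})-\tau(F(z^k)-F(z^{k-1}))\big),
\end{array}\right.
\end{equation}
which we start from $z^{-1}=z^0\in\Z$.\footnote{A variant in \cite{HZ} leaves $z^{k+0.5}$ unprojected. It agrees with \eqref{scheme} when $\Z=\R^n$, but under constraints $z^*$ need not be its fixed point. For $\Z=\{z_1\ge0\}\subset\R^2$ and $F(z)=(1+z_1-z_2,\,z_1+z_2)$, it moves $z^*=0$ to a point with second coordinate $\alpha\eta$.}
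A \emph{tuning} is a choice of constants $\omega=(\alpha,\beta,\gamma,\eta,\tau)$ with $\alpha>0$ and $\beta,\gamma,\eta,\tau\ge0$. Table~\ref{tab} lists the ingredients of the scheme. An \emph{extra-gradient tuning} is one with $\beta=\gamma=\tau=0$. We call a tuning \emph{basic} if it is an extra-gradient tuning or has $\eta=0$. All five methods in the table are basic.

\begin{table}[h]
\centering
\begin{tabular}{||l||c|c|c|c|c||}\hline\hline
Method&$\alpha$&$\beta$&$\gamma$&$\eta$&$\tau$\\ \hline\hline
projection method&$+$&0&0&0&0\\ \hline
heavy-ball \cite{Polyak}&$+$&0&$+$&0&0\\ \hline
Nesterov's method \cite{Nesterov}&$+$&$+$&$+$&0&0\\ \hline
optimistic gradient (OGDA) \cite{Popov}&$+$&0&0&0&$+$\\ \hline
extra-gradient \cite{Korp}&$+$&0&0&$+$&0\\ \hline\hline
\end{tabular}
\caption{The five methods contained in \eqref{scheme}, as identified in \cite{HZ}}\label{tab}
\end{table}

It is shown in \cite{HZ} that a range of tunings has iteration complexity $\mathcal O(\kappa\ln(1/\epsilon))$. This order is optimal \cite{ZHZ}, but the extra-gradient method already attains it \cite{Tseng}. The case for the scheme therefore rests on a further claim, which \cite{HZ} supports by experiments: a mixture tuned to a problem class can outperform every ingredient. This paper determines how large that advantage can be.

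To compare tunings on a given problem, let $R(\omega)$ be the infimum of all $R\in(0,1)$ for which there are $C,\delta>0$ such that
\begin{equation}\label{rate}
\|z^k-z^*\|\le CR^k\|z^0-z^*\|\quad\text{for all $k\ge0$ and all $z^0\in\Z$ with $\|z^0-z^*\|\le\delta$}.
\end{equation}
Set $R(\omega)=1$ if there is no such $R$, and let
\[
T(\omega)=\frac1{1-R(\omega)}\in[1,\infty].
\]
Since $T-1\le1/\ln(1/R)\le T$, this is the asymptotic number of iterations per unit of $\ln(1/\epsilon)$, to within one. A lower bound on $T$ also rules out any better global guarantee.

We call a problem \emph{flat} if $\Z$ is a polyhedron, $F$ is differentiable at $z^*$, and $-F(z^*)$ lies in the relative interior of the normal cone of $\Z$ at $z^*$. This covers differentiable equations ($\Z=\R^n$) and strictly complementary linear complementarity problems. Our results are as follows.

\begin{description}
\item[Worst case: no gain in the leading term.] The best worst-case value of $T$ over all tunings lies between $\kappa-2$ and $\kappa+2\sqrt\kappa+2$, and the extra-gradient method achieves the upper bound (Theorem~\ref{th:worst}).
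\item[Flat problems: a quadratic gain.] Each tuning $\omega$ determines an extra-gradient tuning $\omega'$ with $T(\omega')\le48\,T(\omega)^2$ on every flat problem (Theorem~\ref{th:quad}). The speedup over the best basic tuning is thus $\mathcal O(\sqrt\kappa)$, and this order is attained (Theorem~\ref{th:tight}).
\item[One curved constraint: the largest possible gain.] There are affine problems on a cylinder in $\R^6$ where a mixture of the extra-gradient step and optimism has $T\le10$, while every basic tuning has $T=\Omega(\kappa)$ (Theorem~\ref{th:curved}).
\end{description}

The closest earlier work studies unconstrained problems through the spectrum of the Jacobian, and we borrow that viewpoint. Azizian \emph{et al.}~\cite{Az1} prove bounds for extrapolation methods that are tight up to constants. In \cite{Az2}, Azizian \emph{et al.}\ show that momentum cannot improve the order $\kappa$ under \eqref{ass}, and that adding it to the extra-gradient method does accelerate bilinear games. Kim \emph{et al.}~\cite{Kim} identify further spectra on which this combination is optimal. The fast tuning in Theorem~\ref{th:tight} comes from these two papers; our contribution there is the lower bound for all basic tunings. Limits on tuning are also known for negative momentum \cite{ZW}, for the step size of forward-reflected-backward splitting \cite{Shehu}, and for extrapolation in quadratic minimization \cite{PT}. These results concern prescribed spectra or other families of methods. We are not aware of an earlier sharp constant for the five-parameter family, a comparison valid for all spectra at once, or a separation caused by the curvature of $\Z$.

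Section~\ref{sec:spec} collects the spectral tools. Sections~\ref{sec:worst}, \ref{sec:flat} and \ref{sec:curved} treat the worst case, flat problems and the curved example. Auxiliary proofs are in the appendix.

\section{A Spectral Analysis of the Extra-Point Scheme}\label{sec:spec}

\subsection{The characteristic polynomial}

Identify $\R^2$ with $\mathbb C$ and put $\rho=\alpha\beta+\tau$. For $F(z)=\lambda z$ without constraints, \eqref{scheme} is a linear recurrence with characteristic polynomial
\begin{equation}\label{chi}
\chi_\lambda(r)=r^2-\big(1+\gamma-(\alpha+\rho)\lambda+\alpha\eta\lambda^2\big)r+(\gamma-\rho\lambda).
\end{equation}
The initialization $z^{-1}=z^0$ does not hide a slow root.

\begin{lemma}\label{lem:scalar}
Let $\xi_{-1}=\xi_0=1$ and $\xi_{k+1}=(r_1+r_2)\xi_k-r_1r_2\xi_{k-1}$. If $|\xi_k|\le CR^k$ for all $k$, with $0<R<1$, then $|r_1|,|r_2|\le R$.
\end{lemma}
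\begin{proof}
We have $\xi_k-r_2\xi_{k-1}=r_1^k(1-r_2)$. If $r_2=1$ then $\xi_k\equiv1$, which is excluded. Hence $|r_1|\le R$, and by symmetry $|r_2|\le R$.
\end{proof}

For a flat problem, let $V$ be the orthogonal complement of the normal cone at $z^*$, and let $M=P_V\nabla F(z^*)|_V$. We refer to the eigenvalues of $M$ as the eigenvalues of the problem. By \eqref{ass} they satisfy $\re\lambda\ge\mu$ and $|\lambda|\le L$. The next lemma combines two standard ideas, identification of active constraints \cite{BM} and linearization at a fixed point \cite{OR}.

\begin{lemma}\label{lem:flat}
Let $\alpha>0$, $\eta\ge0$ and $\beta,\gamma,\tau\in\R$. On a flat problem, $R(\omega)=\min\{1,\bar R\}$, where $\bar R$ is the largest modulus of a root of $\chi_\lambda$ over all eigenvalues $\lambda$ (and $\bar R=0$ if $V=\{0\}$).
\end{lemma}
\begin{proof}
See Appendix~\ref{app:flat}.
\end{proof}

\subsection{Inequalities for the roots}

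We use three elementary facts. The second is the necessary part of the Schur--Cohn test.

\begin{lemma}\label{lem:roots}
Let $|r_1|,|r_2|\le R\le1$, $s=r_1+r_2$ and $p=r_1r_2$. Then
\begin{gather}
|1\pm p|^2-|r_1\pm\bar r_2|^2=(1-|r_1|^2)(1-|r_2|^2)\ge(1-R^2)^2,\label{r1}\\
|s-p\bar s|\le1-|p|^2,\label{r2}\\
4\re\big[(1-p)\overline{(1-s+p)}\big]\ge(1-R^2)|2-s|^2.\label{r3}
\end{gather}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:roots}.
\end{proof}

These facts restrict every tuning with $\eta=0$. In the following lemma, the number $a$ will later account for the curvature of $\Z$.

\begin{lemma}\label{lem:eta0}
Consider a tuning with $\eta=0$, and let $a,y\ge0$. Put $D=1+\alpha a$, $g=\gamma-\rho$ and $c=D-g$. Suppose that both roots of $\chi_{1+iy}(r)+\alpha ar^2$ have modulus at most $R<1$. Then $|g|<D$ and
\begin{gather}
\rho^2y^2\le c(D+g),\label{e1}\\
\alpha y^2(D+g)\le2c\big((a+1)c+\rho y^2\big).\label{e2}
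\end{gather}
If $a=0$, then also
\begin{equation}\label{e3}
(1-R^2)c^2\le4\alpha(c+\rho y^2).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:eta0}.
\end{proof}

\section{Tuning for the Worst Case}\label{sec:worst}

\subsection{The sharp leading constant}

Three eigenvalues control all five parameters. The eigenvalue $L$ bounds $\eta$. The eigenvalue $\mu$ requires a step that is long relative to the damping, and a nearly imaginary eigenvalue forbids such a step. Part (b) below is the classical extra-gradient estimate \cite{Tseng,FP} with a step size close to $1/L$.

\begin{theorem}\label{th:worst}
Let $L\ge\mu>0$.
\begin{enumerate}
\item[(a)] There is an unconstrained linear problem in $\R^4$ satisfying \eqref{ass} on which every tuning has $T(\omega)\ge\kappa-2$.
\item[(b)] On every problem satisfying \eqref{ass}, and from every $z^0\in\Z$, the extra-gradient tuning with $\alpha=\eta=1/(L+\sqrt{\mu L})$ gives
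\[
\|z^{k+1}-z^*\|\le\Big(1-\frac1{\kappa+2\sqrt\kappa+2}\Big)\|z^k-z^*\|.
\]
In particular, it has $T\le\kappa+2\sqrt\kappa+2\le5\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) is proved in Appendix~\ref{app:eg}. For (a), we may assume $\kappa>2$ and rescale so that $\mu=1$. Let $y=\sqrt{\kappa^2-1}$, and let $F$ multiply the three factors of $\R\times\R\times\mathbb C$ by $\kappa$, $1$ and $1+iy$. Suppose that \eqref{rate} holds with $R\in(0,1)$. By Lemma~\ref{lem:flat}, all roots of the three characteristic polynomials have modulus at most $R$. Put $g=\gamma-\rho$.

The real polynomial $\chi_\kappa$ satisfies $0<\chi_\kappa(1)=\alpha\kappa(1-\eta\kappa)$, so $\eta<1/\kappa$. The real polynomial $\chi_1(r)=(r-1)(r-g)+\alpha(1-\eta)r$ is nonnegative at $R$, so
\begin{equation}\label{w1}
(1-R)(R-g)\le\alpha(1-\eta)R.
\end{equation}
The roots $r_1,r_2$ of $\chi_{1+iy}$ satisfy
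\[
\im(r_1+r_2)=-\big(\alpha(1-2\eta)+\rho\big)y,\qquad r_1r_2=g-i\rho y.
\]
In particular $g\le R^2$ and $0\le\rho y\le R$. Apply \eqref{r1} with the minus sign to $r_1/R$ and $r_2/R$. Since $\im(r_1-\bar r_2)=\im(r_1+r_2)$, we obtain
\[
\big(\alpha(1-2\eta)+\rho\big)yR\le|R^2-r_1r_2|\le R^2-g+\rho y.
\]
Hence
\begin{equation}\label{w2}
\alpha(1-2\eta)yR\le R^2-g+\rho y(1-R)\le R-g.
\end{equation}
Combining \eqref{w1} and \eqref{w2} with $\eta<1/\kappa$ and $y\ge\kappa-1$ gives
\[
\frac1{1-R}\ge y\,\frac{1-2\eta}{1-\eta}\ge y\,\frac{\kappa-2}{\kappa-1}\ge\kappa-2.\qedhere
\]
\end{proof}

\subsection{The role of the signs}

The proof of (a) never uses $\gamma\ge0$, so negative heavy-ball momentum does not help either. It does use $\rho\ge0$. This assumption cannot be dropped from (a), because negative optimism improves the constant on all flat problems.

\begin{proposition}\label{pr:neg}
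Fix $h\in(0,1)$ and run \eqref{scheme} with $\alpha=\frac{4h}{3L}$, $\eta=\frac hL$, $\tau=-\frac h{3L}$ and $\beta=\gamma=0$. Then $T\le\big(\frac3{4h}+o(1)\big)\kappa$ as $\kappa\to\infty$, uniformly over flat problems satisfying \eqref{ass}.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:neg}.
\end{proof}

\section{Tuning for Flat Problems}\label{sec:flat}

\subsection{A quadratic law}

In quadratic minimization, the tuned gradient method needs about the square of the number of iterations of the tuned heavy-ball method \cite{Polyak}. We show that the extra-gradient method stands in the same relation to the entire scheme, whatever the spectrum. Given a tuning $\omega$, put $N=1+\gamma$ and let $\omega'$ be the extra-gradient tuning with
\begin{equation}\label{shadow}
(\alpha',\eta')=
\begin{cases}
\Big(\dfrac{N(\alpha+2\rho)}{24},\ \dfrac{N\alpha\eta+\rho^2}{N(\alpha+2\rho)}\Big)&\text{if }\gamma\le1,\\[10pt]
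\Big(\dfrac{\alpha+\rho}{N},\ \dfrac{\alpha\eta}{\alpha+\rho}\Big)&\text{if }\gamma>1.
\end{cases}
\end{equation}
These formulas use no information about the problem, not even $\mu$ or $L$.

\begin{theorem}\label{th:quad}
For every tuning $\omega$ and every flat problem, $T(\omega')\le48\,T(\omega)^2$.
\end{theorem}

\begin{proof}
Assume $R=R(\omega)<1$. Fix an eigenvalue $\lambda$ and let $r_1,r_2$ be the roots of $\chi_\lambda$, so that $|r_1|,|r_2|\le R$. By Lemma~\ref{lem:flat}, it suffices to prove
\begin{equation}\label{goal}
|1-\alpha'\lambda(1-\eta'\lambda)|^2\le1-\frac{(1-R^2)^2}{24},
\end{equation}
since this gives $R(\omega')\le1-(1-R)^2/48$. If $\gamma>1$, the left side equals $|r_1+r_2|^2/N^2\le R^2$, and \eqref{goal} follows.

Let $\gamma\le1$, so that $1\le N\le2$. With $w=\alpha\lambda(1-\eta\lambda)$ and $v=\rho\lambda$,
\[
r_1+r_2=N-w-v,\qquad1+r_1r_2=N-v.
\]
The choice \eqref{shadow} means that $\alpha'\lambda(1-\eta'\lambda)=G/48$, where
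\[
G=2Nw+2v(2N-v)=2N(w+v)+2v(N-v).
\]
Put $X=\re(w+v)$, $\Delta=\im(r_1-r_2)$ and $S=\sqrt{X^2+\Delta^2}$.

We first bound $\re G$ from below. Since $|r_1+\bar r_2|^2=(N-X)^2+\Delta^2$, relation \eqref{r1} with the plus sign reads
\[
2N\re w+|v|^2\ge S^2+(1-R^2)^2 .
\]
Also $0\le\re v\le N$, because $\re\lambda>0$ and $v=\gamma-r_1r_2$. Thus
\[
\re\big(v(2N-v)\big)=|v|^2+2\re v\,(N-\re v)\ge|v|^2,
\]
and so
\begin{equation}\label{reG}
\re G\ge S^2+|v|^2+(1-R^2)^2.
\end{equation}

Next we bound $|G|$. Put $Y=\im(r_1+r_2)=-\im(w+v)$ and $E=\re(r_1-r_2)$. The imaginary part of $(r_1+r_2)^2-(r_1-r_2)^2=4r_1r_2$ gives
\[
NY=XY+E\Delta-2\im v.
\]
As $Y^2+E^2=|r_1-\bar r_2|^2\le4$, the Cauchy--Schwarz inequality yields $N|Y|\le2S+2|v|$. Together with $N|X|\le2S$, this shows $N|w+v|\le2\sqrt2\,S+2|v|$. Since $|N-v|\le2$,
\begin{equation}\label{absG}
|G|^2\le\big(4\sqrt2\,S+8|v|\big)^2\le96\,(S^2+|v|^2).
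\end{equation}
Inserting \eqref{reG} and \eqref{absG} into $|1-G/48|^2=1-\re G/24+|G|^2/2304$ proves \eqref{goal}.
\end{proof}

Because $\omega'$ depends on $\omega$ alone, the theorem passes to problem classes. Write $T_{\mathcal C}(\omega)$ for the supremum of $T(\omega)$ over a class $\mathcal C$.

\begin{corollary}
Let $\mathcal C$ be any class of flat problems satisfying \eqref{ass} with common $\mu$ and $L$. For every tuning $\omega$ there is an extra-gradient tuning $\hat\omega$ with
\[
T_{\mathcal C}(\hat\omega)\le\min\{48\,T_{\mathcal C}(\omega)^2,\ 5\kappa\}\le16\sqrt\kappa\;T_{\mathcal C}(\omega).
\]
\end{corollary}
\begin{proof}
Take the better of $\omega'$ and the tuning in Theorem~\ref{th:worst}(b), and bound the minimum by the geometric mean.
\end{proof}

\subsection{The exponent is sharp}

\begin{theorem}\label{th:tight}
Let $m\ge2$, $\Z=\mathbb C^2$ and $F(x_1,x_2)=\big((1+im)x_1,\,(1+im^2)x_2\big)$, so that $\kappa=\sqrt{1+m^4}$. Some tuning has $T\le m$, while every basic tuning has $T\ge m^2/45$.
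\end{theorem}

\begin{proof}
Following \cite{Az2,Kim}, take $\beta=\tau=0$ and $\eta=1/2$. Then $\lambda(1-\eta\lambda)$ takes the real values $\ell_1=(1+m^2)/2$ and $\ell_2=(1+m^4)/2$. Polyak's choice
\[
\alpha=\frac4{(\sqrt{\ell_2}+\sqrt{\ell_1})^2},\qquad\sqrt\gamma=\frac{\sqrt{\ell_2}-\sqrt{\ell_1}}{\sqrt{\ell_2}+\sqrt{\ell_1}}
\]
gives the double roots $\pm\sqrt\gamma$. Hence $T=(1+\sqrt{\ell_2/\ell_1})/2\le m$.

Now consider a convergent extra-gradient tuning. Its factor at $1+iy$ is $1-w(y)$, where
\[
w(y)=\alpha(1-2\eta)(1+iy)+\alpha\eta(1+y^2).
\]
From $|1-w(m^2)|<1$ we get $\alpha|1-2\eta|\le m^{-2}$, and then $\alpha\eta(1+m^4)\le2+m^{-2}$. Therefore
\[
1-R(\omega)\le\re w(m)\le m^{-2}+(2+m^{-2})\frac{1+m^2}{1+m^4}\le\frac4{m^2}.
\]

Finally, let $\eta=0$ and $R=R(\omega)<1$. We use Lemma~\ref{lem:eta0} with $a=0$, so that $c=1-g\in(0,2)$. At $y=m^2$, \eqref{e1} gives $\rho^2m^4\le c(2-c)\le\min\{1,2c\}$. Thus $1+g\ge1-\rho\ge3/4$, and \eqref{e2} gives $\alpha\le3c(cm^{-4}+\rho)$. Substituting this into \eqref{e3} at $y=m$,
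\[
1-R^2\le12\Big(\frac c{m^4}+\frac\rho{m^2}+\rho+\frac{\rho^2m^2}c\Big)\le12\Big(\frac3{m^4}+\frac3{m^2}\Big)\le\frac{45}{m^2}.\qedhere
\]
\end{proof}

\section{Tuning under a Curved Constraint}\label{sec:curved}

\subsection{The example}

Let $m\ge1000$ and $a=m+2$. Write points of $\R^6$ as $z=(x_1,x_2,x_3,x_4)\in\mathbb C^2\times\R^2$, and define
\begin{equation}\label{inst}
\begin{gathered}
\Z=\{z:\ |x_1|^2+|x_2|^2+x_3^2\le1\},\qquad F(z)=(\lambda_1x_1,\ \lambda_2x_2,\ x_3-1-a,\ x_4),\\
\lambda_1=m(100+1.1i),\qquad\lambda_2=1+im/2.
\end{gathered}
\end{equation}
Then $z^*=(0,0,1,0)$, $\mu=1$ and $\kappa=|\lambda_1|<101m$.

\begin{theorem}\label{th:curved}
On problem \eqref{inst}, the following statements hold.
\begin{enumerate}
\item[(a)] The tuning $\alpha=1$, $\eta=0.01004/m$, $\tau=0.004$, $\beta=\gamma=0$ satisfies
\[
\|z^k-z^*\|\le3\cdot0.9^k\,\|z^0-z^*\|\quad\text{for all }z^0\in\Z\text{ and all }k\ge0.
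\]
\item[(b)] Every basic tuning has $T(\omega)\ge m/25\ge\kappa/2525$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{th:worst}(b), no problem allows a speedup greater than $5\kappa$. The order of this separation is therefore the largest possible. We have not optimized the constants.

The projection onto $\Z$ divides $(x_1,x_2,x_3)$ by the larger of $1$ and its norm. Let $\nu_k$ and $\nu_k'$ be the divisors in the two lines of \eqref{scheme}. For $j=1,2$ and any tuning,
\begin{equation}\label{blocks}
\left\{\begin{array}{ccl}
\nu_k\,x_j^{k+0.5}&=&(1-\eta\lambda_j)x_j^k+\beta(x_j^k-x_j^{k-1}),\\[2pt]
\nu'_k\,x_j^{k+1}&=&x_j^k-\alpha\lambda_jx_j^{k+0.5}+(\gamma-\tau\lambda_j)(x_j^k-x_j^{k-1}).
\end{array}\right.
\end{equation}
At the solution, $\nu_k=1+\eta a$ and $\nu'_k=1+\alpha a$.

This shows why the quadratic law can fail. Theorem~\ref{th:quad} stabilizes the extra-gradient method by shortening its step. When $\alpha a$ is large, the divisor $1+\alpha a$ cancels such a change. In \eqref{inst}, the coordinate $x_4$ calls for a long step. The block $x_1$ tolerates a long step under a suitable mixture, but under no basic tuning. The block $x_2$ prevents momentum from making up for a short step.

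\subsection{Global convergence of the mixture}

\begin{proof}[Proof of Theorem~\ref{th:curved}(a)]
Put $h=m\eta=0.01004$. We begin with the divisors. The numbers $|1-\eta\lambda_1|$, $|1-\eta\lambda_2|$ and $1-\eta$ are at most $1.0001$, and $\eta(1+a)\le0.0101$. Hence $1\le\nu_k\le1.011$. Before the second projection, the third coordinate is
\[
x_3^k+(1-x_3^{k+0.5})+a-\tau(x_3^k-x_3^{k-1})\ge a-1-2\tau\ge m.
\]
Thus $\theta_k:=m/\nu'_k\in(0,1]$. Moreover, $z^{k+1}$ lies on the boundary of $\Z$ and $x_3^{k+1}>0$.

With $u_j=\lambda_j/m$, system \eqref{blocks} becomes
\begin{equation}\label{rec}
x_j^{k+1}=\theta_k\Big[\Big(\frac1m-\frac{u_j-hu_j^2}{\nu_k}-\tau u_j\Big)x_j^k+\tau u_jx_j^{k-1}\Big].
\end{equation}
For $j=1$ we have exactly
\[
u_1-hu_1^2=-0.3878516-1.1088i,\qquad\tau u_1=0.4+0.0044i.
\]
So $-(u_1-hu_1^2)-\tau u_1$ is within $0.013$ of $1.1i$. The divisor $\nu_k$ changes it by at most $1.18\cdot0.011<0.013$, and $1/m\le0.001$. Writing $x_1^k=i^k\xi_k$, we obtain
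\[
\xi_{k+1}=\theta_k(1.1\,\xi_k-0.4\,\xi_{k-1})+e_k,\qquad|e_k|\le0.03|\xi_k|+0.005|\xi_{k-1}|.
\]
The vector $U_k=(\xi_k-0.4\,\xi_{k-1},\ 0.4\,\xi_{k-1})^\top$ then satisfies
\[
U_{k+1}=\left[\theta_k\begin{pmatrix}0.7&-0.3\\0.4&0.4\end{pmatrix}+(1-\theta_k)\begin{pmatrix}-0.4&-0.4\\0.4&0.4\end{pmatrix}\right]U_k+\begin{pmatrix}e_k\\0\end{pmatrix}.
\]
The two matrices have spectral norms $(0.45+\sqrt{0.0425})^{1/2}<0.82$ and $0.8$. Since $|\xi_k|\le\sqrt2\|U_k\|$ and $|\xi_{k-1}|\le2.5\|U_k\|$, we have $|e_k|\le0.06\|U_k\|$. Hence $\|U_{k+1}\|\le0.9\|U_k\|$. From $\xi_0=x_1^0$ and $\xi_{-1}=ix_1^0$ we get $\|U_0\|^2=1.32|x_1^0|^2$, so
\[
|x_1^k|\le2\cdot0.9^k|x_1^0|.
\]

For $j=2$, use \eqref{rec} with $|u_2|\le0.501$ and $|1-hu_2|\le1.0001$. For $j=4$, the scheme gives $x_4^{k+1}=(\eta-\tau)x_4^k+\tau x_4^{k-1}$. In both cases $|x_j^{k+1}|\le0.51|x_j^k|+0.01|x_j^{k-1}|$, and induction yields $|x_j^k|\le0.9^k|x_j^0|$.

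Finally, for $k\ge1$ we have $(1-x_3^k)^2\le1-(x_3^k)^2=|x_1^k|^2+|x_2^k|^2$. Adding the four bounds gives $\|z^k-z^*\|^2\le8\cdot0.81^k\|z^0-z^*\|^2$.
\end{proof}

\subsection{A lower bound for all basic tunings}

\begin{proof}[Proof of Theorem~\ref{th:curved}(b)]
Suppose that \eqref{rate} holds with $R\in(0,1)$. The coordinate $x_4$ follows the unconstrained recurrence with $\lambda=1$. By Lemma~\ref{lem:scalar}, the roots of $\chi_1$ have modulus at most $R$.

For $j\in\{1,2\}$, start from $x_j^0=\varepsilon$ and $x_3^0=\sqrt{1-\varepsilon^2}$, with the other coordinates zero, and let $\varepsilon\downarrow0$. Then $\|z^0-z^*\|/\varepsilon\to1$. For each fixed $k$, continuity gives $\nu_k\to1+\eta a$ and $\nu'_k\to1+\alpha a$. So $x_j^k/\varepsilon$ tends to the solution of \eqref{blocks} with these constant divisors and initial values $1$, and that solution is bounded by $CR^k$.

\emph{Case 1: $\beta=\gamma=\tau=0$.} Each step multiplies the limiting sequence for $j=1$ by
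\[
\frac{1-\alpha\lambda_1\zeta}{1+\alpha a},\qquad\text{where }\zeta=\frac{1-\eta\lambda_1}{1+\eta a}.
\]
For every $\eta\ge0$, the point $\zeta$ lies on the line through $1$ and $-\lambda_1/a$. This line has distance $\im\lambda_1/|a+\lambda_1|$ from the origin. Therefore
\[
|\lambda_1\zeta|\ge1.1m\cdot\frac{100m}{101m+2}\ge1.08a.
\]
Convergence forces $1.08\alpha a-1<1+\alpha a$, that is, $\alpha<25/a$. As $1-\alpha(1-\eta)$ is a root of $\chi_1$, we conclude that $1-R\le\alpha<25/m$.

\emph{Case 2: $\eta=0$.} By Lemma~\ref{lem:scalar}, the roots of $\chi_{\lambda_j}(r)+\alpha ar^2$ have modulus at most $R$ for $j=1,2$. Put $d=1-\gamma+\rho$. Lemma~\ref{lem:eta0}, applied to $\chi_1$ with no curvature term and $y=0$, gives $d>0$ and
\begin{equation}\label{slow}
1-R^2\le4\alpha/d.
\end{equation}
For $j=1$, the sum of the roots has real part at least $-2$. Using $\gamma<1+\rho$, we find
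\[
100m(\alpha+\rho)\le1+\gamma+2(1+\alpha a)\le4+2a(\alpha+\rho).
\]
Hence $(\alpha+\rho)a\le1/24$.

We claim that $\alpha a\le d$. Suppose not, and apply Lemma~\ref{lem:eta0} to $j=2$, with $y=m/2$. In its notation, $c=d+\alpha a<2\alpha a\le1/12$ and $D+g=2+\alpha a-d>2$. Then \eqref{e2} implies
\[
2\alpha y^2\le4\alpha a\Big(\frac{a+1}{12}+\frac{y^2}{24a}\Big),\qquad\text{that is,}\qquad11y^2\le2a(a+1).
\]
This says $2.75m^2\le2(m+2)(m+3)$, which is false for $m\ge1000$. So $\alpha a\le d$, and \eqref{slow} gives $1-R\le4/a<25/m$.
\end{proof}

\section{Conclusion}

For constant nonnegative parameters and local linear rates, mixing the directions in \eqref{scheme} improves on the best ingredient by a factor of only $1+\mathcal O(\kappa^{-1/2})$ when both are tuned for the worst case. When they are tuned to the problem, the largest factor is $\Theta(\sqrt\kappa)$ on flat problems and $\Theta(\kappa)$ on general ones. This supports the proposal in \cite{HZ} to train the parameters, particularly when curved constraints are active. The fast tuning in Theorem~\ref{th:curved} has $\alpha=1/\mu$, far outside the range $\alpha\le1/L$ certified in \cite{HZ}, so a search confined to that range would miss it.

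We have not determined the best constant in Theorem~\ref{th:quad}, or whether a quadratic law holds on polyhedra without strict complementarity. Parameters that vary with $k$ are also outside the scope of our bounds.

\appendix
\section{Proofs of the Auxiliary Results}

\subsection{Proof of Lemma~\ref{lem:flat}}\label{app:flat}

The normal cone $K$ at $z^*$ is generated by the active constraint normals and spans $V^\perp$. Points of $z^*+V$ near $z^*$ have the same active constraints, so they lie in $\Z$ and have normal cone $K$. Fix $t>0$. Since $-tF(z^*)$ is in the relative interior of $K$, every point near $z^*-tF(z^*)$ is the sum of such a point and an element of $K$. Hence $P_\Z$ agrees there with the projection onto $z^*+V$.

It follows that $z^{k+1}\in z^*+V$ whenever $z^k$ and $z^{k-1}$ are near $z^*$. If these two points also lie in $z^*+V$, then \eqref{scheme} is the unconstrained scheme for $P_VF$ on $z^*+V$. This includes the case $\eta=0$, where the extrapolated point is already in $\Z$.

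Suppose that \eqref{rate} holds with $R<1$. For fixed $k$, the derivative of $z^0\mapsto z^k$ along $V$ at $z^*$ is a polynomial $Q_k(M)$, and $\|Q_k(M)\|\le CR^k$. For each eigenvalue $\lambda$, the sequence $Q_k(\lambda)$ obeys the recurrence with characteristic polynomial $\chi_\lambda$ and initial values $1$. Lemma~\ref{lem:scalar} gives $\bar R\le R$.

Conversely, let $\bar R<R<1$. The map $(z^k,z^{k-1})\mapsto(z^{k+1},z^k)$ on $(z^*+V)^2$ is differentiable at $(z^*,z^*)$. Triangularizing $M$ shows that its derivative has spectral radius $\bar R$. Choose a norm in which the derivative has norm less than $R$. Near $(z^*,z^*)$, the map then shrinks the distance to that point by the factor $R$. For any $z^0\in\Z$ near $z^*$, the points $z^1$ and $z^2$ lie in $z^*+V$ within $\mathcal O(\|z^0-z^*\|)$ of $z^*$. This proves \eqref{rate}. \qed

\subsection{Proof of Lemma~\ref{lem:roots}}\label{app:roots}

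Expanding the squares gives \eqref{r1}. For \eqref{r2}, note that $s-p\bar s=r_1(1-|r_2|^2)+r_2(1-|r_1|^2)$. Its modulus is at most $(|r_1|+|r_2|)(1-|p|)\le(1+|p|)(1-|p|)$.

For \eqref{r3}, multiply the identity $2(1-p)=(1+r_1)(1-r_2)+(1-r_1)(1+r_2)$ by the conjugate of $1-s+p=(1-r_1)(1-r_2)$. The real part of the product is
\[
(1-|r_1|^2)|1-r_2|^2+(1-|r_2|^2)|1-r_1|^2,
\]
which is at least $\frac12(1-R^2)|2-s|^2$. \qed

\subsection{Proof of Lemma~\ref{lem:eta0}}\label{app:eta0}

The sum $s$ and the product $p$ of the roots satisfy
\[
Ds=(1+g-\alpha)-i(\alpha+\rho)y,\qquad Dp=g-i\rho y.
\]
From $|p|<1$ we get $|g|<D$ and $W:=D^2(1-|p|^2)=c(D+g)-\rho^2y^2>0$, which gives \eqref{e1}. A direct calculation shows that $D^2(s-p\bar s)=X-iY$, where
\[
X=c(1+g-\alpha)-\rho(\alpha+\rho)y^2,\qquad Y=\alpha y\big(D+g+\rho(a+1)\big).
\]
Moreover, $W-X=\alpha((a+1)c+\rho y^2)$. By \eqref{r2} we have $X^2+Y^2\le W^2$, and so
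\[
\alpha^2y^2(D+g)^2\le Y^2\le2W(W-X)\le2c(D+g)\,\alpha\big((a+1)c+\rho y^2\big).
\]
Dividing by $\alpha(D+g)$ gives \eqref{e2}. If $a=0$, then $1-p=c+i\rho y$, $1-s+p=\alpha(1+iy)$ and $\re(2-s)=c+\alpha\ge c$. Now \eqref{r3} gives \eqref{e3}. \qed

\subsection{Proof of Theorem~\ref{th:worst}(b)}\label{app:eg}

Write $z,y,z^+$ for $z^k,z^{k+0.5},z^{k+1}$. The two projections give
\[
(z-\alpha F(y)-z^+)^\top(z^*-z^+)\le0,\qquad(z-\alpha F(z)-y)^\top(z^+-y)\le0.
\]
Adding these, and then using \eqref{ass} and $F(z^*)^\top(y-z^*)\ge0$,
\begin{align*}
\|z^+-z^*\|^2&\le\|z-z^*\|^2-\|z-y\|^2-\|z^+-y\|^2\\
&\qquad+2\alpha(F(z)-F(y))^\top(z^+-y)-2\alpha F(y)^\top(y-z^*)\\
&\le\|z-z^*\|^2-(1-\alpha^2L^2)\|z-y\|^2-2\alpha\mu\|y-z^*\|^2 .
\end{align*}
By the Cauchy--Schwarz inequality, the two subtracted terms sum to at least $\|z-z^*\|^2/H$, where
\[
2H=\frac1{\alpha\mu}+\frac2{1-\alpha^2L^2}=\kappa+\sqrt\kappa+\frac{2(1+\sqrt\kappa)^2}{1+2\sqrt\kappa}\le\kappa+2\sqrt\kappa+2.
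\]
The claim follows from $\sqrt{1-1/H}\le1-1/(2H)$. \qed

\subsection{Proof of Proposition~\ref{pr:neg}}\label{app:neg}

Put $b=h\lambda/L$. Then $\chi_\lambda(r)=r^2-sr+p$ with $s=1-b+\frac43b^2$ and $p=b/3$. Let $\varphi(b)$ be the largest modulus of a root. The Schur--Cohn test states that, for $|p|<1$, we have $\varphi\le1$ if $\Phi:=(1-|p|^2)^2-|s-p\bar s|^2\ge0$, and $\varphi<1$ if $\Phi>0$. On the boundary of the half-disc $\{\re b\ge0,\ |b|\le1\}$, expansion gives
\[
\Phi=\tfrac{128}{27}\,x(1-x)^2\quad(|b|=1,\ x=\re b),\qquad\Phi=\tfrac{16}{81}\,y^4(1-y^2)\quad(b=iy).
\]
Thus $\varphi\le1$ on the boundary, and $\varphi(iy)<1$ for $0<|y|<1$. The function $\varphi$ is continuous. It is also subharmonic, being the spectral radius of an analytic matrix function \cite{Ves}. By the maximum principle, $\varphi(b)<1$ for all $b\ne0$ with $\re b\ge0$ and $|b|\le h$.

Near $b=0$, the dominant root is analytic and equals $1-\frac43b+\mathcal O(b^2)$. Given $\varepsilon\in(0,1)$, the derivative of $\ln\varphi$ in the real direction is therefore at most $-\frac43+\varepsilon$ on a small disc around $0$. Integrating from the imaginary axis gives $\ln\varphi(b)\le-(\frac43-\varepsilon)\re b$ on the right half of that disc. On the rest of $\{\re b\ge0,\ |b|\le h\}$, compactness bounds $\varphi$ by a constant less than $1$. Every eigenvalue has $\re b\ge h/\kappa$ and $|b|\le h$, so Lemma~\ref{lem:flat} completes the proof. \qed

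\end{document}
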